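# A Prediction Dichotomy for Conjunctive Queries by Shape and Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *shape* of a conjunctive query is its hypergraph with the head variables marked. In this paper, we determine which restrictions on the shape and on the database make conjunctive queries predictable. We consider any class of shapes of bounded rank closed under deletion and contraction, together with any class of databases closed under views. We show that the queries are polynomial-time learnable from a simple instance if the shapes exclude some *comb* or if all the databases have *few subpowers*. In every other case they are not polynomial-time predictable, even with membership queries, under the cryptographic assumptions. In particular, Berge-acyclic queries over one fixed 2-database are not predictable with membership queries, which answers two questions of Hirata. Moreover, the hard side of Chen and Valeriote's dichotomy always occurs at bounded pathwidth, although no bound works for all databases. We also classify the shapes that are predictable from an extended instance.

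*Key words:* conjunctive query, acyclicity, prediction, membership query, few subpowers, dichotomy

## 1 Introduction

A long-standing aim of inductive logic programming is to find restrictions under which a clause can be learned over a background database. Cohen [10] has shown that *k-local* clauses are pac-learnable. Relational database theory suggests another restriction, *acyclicity*, which makes evaluation efficient [23]. However, Hirata [18] has shown that acyclic conjunctive queries over a database with ternary predicates are not predictable under cryptographic assumptions. For binary predicates he has obtained the weaker conclusion that they are as hard to predict as DNF formulas.

Hirata has asked whether membership queries help, and whether Fagin's stronger degrees of acyclicity [14] help. His reduction does not settle the first question, because it starts from read-once formulas, which are learnable with queries [2]. If each example may carry its own database, then membership queries do help, as shown by ten Cate and Dalmau [7] and ten Cate *et al.* [8]. Behind both questions lies a general one: *if acyclicity is the wrong restriction for learning, what is the right one?* For evaluation with bounded arity, the answer is bounded treewidth [17].

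On the other hand, one can restrict the database. Idziak *et al.* [20] have shown that all conjunctive queries are learnable over a database with *few subpowers*. Chen and Valeriote [9], using a theorem of Barto [5], have shown that over every other database they are not predictable with membership queries. These results place no restriction on the shape of a query.

In this paper, we classify the two restrictions together (Theorem 8). The decisive pattern is a *comb*: a path of variables outside the head, each attached to its own head variable. Queries without long combs are learnable over every fixed database. Conversely, every database without few subpowers has a view over which combs alone are hard, even with membership queries. Hence, among closed classes, two restrictions that fail separately never succeed together. The theorem has the following consequences.

1. A closed class of shapes is predictable over all databases iff it excludes a comb, with or without membership queries.
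2. None of Fagin's degrees of acyclicity gives learnability from membership and equivalence queries, even over one fixed database with binary predicates (Corollary 15).
3. The hardness theorem of [9] holds for queries of bounded pathwidth (Corollary 16). The bound must depend on the database (Theorem 17).

We also give the corresponding classification for an extended instance (Theorem 18).

Our hardness proof shares its starting point, the failure of congruence modularity, with [9], but it does not use their reduction. It simulates Barrington's programs [4], and the main difficulty is to answer membership queries on tuples that encode no Boolean input. We do this by prefixing the program with all short programs that compute the identity. We then copy variables as in the read-once reductions of [18,21], and keep secret which copies are tested for equality.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *database* $B$ consists of a finite nonempty domain $D$ and finitely many relations on $D$. It is a *$j$-database* if each relation is at most $j$-ary. We fix $j\ge2$.

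A *conjunctive query* is a nonrecursive clause $C=q(x_1,\dots,x_n)\leftarrow A_1,\dots,A_m$ without constant or function symbols. As in [10,18], the variables outside the head are called *free*. A tuple $e\in D^n$ is *covered by* $(C,B)$ if some assignment maps the head to $e$ and satisfies every $A_i$ in $B$. The set of covered tuples is the *simple instance* of $(C,B)$.

A *shape* is a hypergraph whose vertices are divided into *head* and *free* vertices. Its *rank* is the largest size of a hyperedge. The shape of $C$ has the variables of $C$ as vertices and the sets $var(A_i)$ as hyperedges. Two vertices are *adjacent* if they lie in a common hyperedge. Paths, connectivity, treewidth and pathwidth refer to this adjacency. For a class $\mathcal H$ of shapes, $\mathsf{CQ}(\mathcal H)$ is the set of queries whose shape is isomorphic to a member of $\mathcal H$.

**Definition 1** A class of shapes is *closed* if it is closed under deleting a vertex (from the shape and from every hyperedge) and under identifying two adjacent free vertices.

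**Definition 2** A *comb of length $L$* in a shape consists of disjoint connected sets $V_1,\dots,V_L$ of free vertices and distinct head vertices $x_1,\dots,x_L$, such that $V_i$ is adjacent to $x_i$ and, for $i<L$, to $V_{i+1}$. A class has *bounded combs* if the lengths of the combs in its members are bounded. A *comb query* is a query of the form

$$q(\bar x)\leftarrow \bigwedge_{i\le L} r_i(y_i,x_i)\wedge\bigwedge_{i<L} r'_i(y_i,y_{i+1}),$$

where $\bar x$ lists the distinct variables $x_1,\dots,x_L$ in some order.

**Example 3** The acyclic shapes of rank at most $j$ form a closed class with unbounded combs. So do the planar ones, and those of treewidth or pathwidth at most $w$ $(w\ge1)$. The $k$-local and the $k$-free queries [10] have bounded combs. So do the queries

$$q(x_1,\dots,x_n)\leftarrow\bigwedge_{i\le n} r(y,z_i)\wedge r(z_i,x_i),$$

which are neither $k$-local nor $k$-free for any fixed $k$.

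A relation is *definable* over $B$ if it is the simple instance of a conjunctive query over $B$ in which equality atoms are allowed.

**Definition 4** A *view* of $B$ is a database whose domain is a definable subset of some power of $D$, and whose relations, read as relations on $D$, are definable over $B$. A class $\mathsf B$ of $j$-databases is *closed under views* if it contains every $j$-database that is a view of a member.

The class of all $j$-databases is closed under views. So is the class of those $j$-databases that are views of a given database.

A database has *few subpowers* if it has at most $2^{n^{O(1)}}$ definable $n$-ary relations [6]. A *polymorphism* of $B$ is an operation on $D$ that preserves every relation of $B$ when applied coordinatewise. *Day polymorphisms* [13] are 4-ary polymorphisms $m_0,\dots,m_N$ such that $m_0$ and $m_N$ are the first and the last projection, and

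$$\begin{aligned}
m_i(x,y,y,x)&=x &&\text{for all } i,\\
m_i(x,x,u,u)&=m_{i+1}(x,x,u,u) &&\text{for even } i,\\
m_i(x,y,y,u)&=m_{i+1}(x,y,y,u) &&\text{for odd } i.
\end{aligned}$$

**Theorem 5 (Barto [5], with Day [13])** *A database with Day polymorphisms has few subpowers.*

## 3 Models of Learnability

We use the prediction model of [3,21]. A predictor is given the arity $n$, a bound $s$ on the size of the target, and $\varepsilon>0$. It draws labeled examples from an arbitrary unknown distribution. It then receives a fresh tuple from that distribution and must guess its label with error probability at most $\varepsilon$.

A language is *predictable* if some predictor does this in time polynomial in $n$, $s$ and $1/\varepsilon$. It is *predictable with membership queries* if the predictor may also ask for the labels of tuples of its choice before receiving the fresh tuple. Polynomial-time learnability from equivalence queries, with any polynomial-time evaluable hypotheses, implies predictability. The same implication holds when membership queries are added on both sides [1].

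Following Definition 7 in [18], a family $\mathsf{CQ}(\mathcal H)[\mathsf B]$ has one of these properties if $\mathsf{CQ}(\mathcal H)[B]$ has it for each $B\in\mathsf B$. Thus the algorithm and its polynomial may depend on $B$.

By *the cryptographic assumptions* we mean that at least one of the following is intractable: inverting RSA, recognizing quadratic residues, and factoring Blum integers.

**Theorem 6 (Angluin & Kharitonov [3])** *Under the cryptographic assumptions, Boolean formulas are not predictable with membership queries.*

**Theorem 7 (Idziak *et al.* [20], with [6])** *If $B$ has few subpowers, then the relations definable over $B$ are polynomial-time learnable from equivalence queries.*

We can now state the main theorem.

**Theorem 8** *Let $\mathcal H$ be a closed class of shapes of rank at most $j$, and let $\mathsf B$ be a class of $j$-databases closed under views. The following statements hold for a simple instance.*

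1. *If $\mathcal H$ has bounded combs, or every member of $\mathsf B$ has few subpowers, then $\mathsf{CQ}(\mathcal H)[\mathsf B]$ is polynomial-time learnable from equivalence queries, and hence predictable.*
2. *Otherwise, $\mathsf{CQ}(\mathcal H)[\mathsf B]$ is not predictable with membership queries under the cryptographic assumptions.*

We prove statement 1 in Section 4 and statement 2 in Section 5.

## 4 Predictability of Queries without Long Combs

The following lemma shows that, without long combs, every negative example has a short witness. Excluded rooted paths have been related to tree-depth by Hodor *et al.* [19]. We give a direct argument, which allows a head variable to have many neighbors.

**Lemma 9** *Let $B$ be a $j$-database with $|D|=d$, and let $C$ be a query whose shape has no comb of length $L$. Put $\kappa=(j+L)d^{L^2}$. If $e$ is not covered by $(C,B)$, then there is a set of at most $\kappa$ positions on which $e$ agrees with no covered tuple.*

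**PROOF.** Let $K$ be a connected set of free variables. Let $X_K$ be the set of head variables adjacent to $K$, and let $\partial K$ be the set of free variables outside $K$ adjacent to $K$. Let $\varphi_K$ be the conjunction of the atoms meeting $K$.

An assignment $\alpha$ to $X_K\cup\partial K$ is *bad* if it does not extend to a solution of $\varphi_K$. A set $Y\subseteq X_K$ is a *witness* for $\alpha$ if no solution of $\varphi_K$ agrees with $\alpha$ on $Y\cup\partial K$. Note that $X_K$ is a witness for every bad assignment.

We say that $K$ has *level $i$* if there is a comb $V_1,\dots,V_i,x_1,\dots,x_i$ disjoint from $K$ with $V_i$ adjacent to $K$. Every $K$ has level 0, and none has level $L$. Put $\kappa_i=(j+L)d^{L(L-i)}$. We show by downward induction on $i$ that, if $K$ has level $i$, then every bad $\alpha$ has a witness of size at most $\kappa_i$.

The case $i=L$ is vacuous, so let $i<L$. If $X_K\subseteq\{x_1,\dots,x_i\}$, take $Y=X_K$. Otherwise choose $x_{i+1}\in X_K$ outside this set. Choose a path $P$ in $K$ that is adjacent to $x_{i+1}$ and, if $i>0$, to $V_i$.

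Suppose that $K\cup X_K$ contains $L$ disjoint paths from $P$ to $X_K$. We may assume that each meets $P$ only in its first vertex and $X_K$ only in its last. Cut $P$ into $L$ segments, each containing one of the first vertices, and add to each segment the inner vertices of its path. This gives a comb of length $L$, a contradiction. By Menger's theorem, some $Z\subseteq K\cup X_K$ with $|Z|<L$ therefore meets all paths from $P$ to $X_K$ in $K\cup X_K$.

Let $\beta$ be an assignment to $Z\cap K$. Each atom of $\varphi_K$ meets at most one component of $K\setminus Z$. Since $\alpha$ is bad, one of the following cases occurs.

1. $\alpha\cup\beta$ violates an atom of $\varphi_K$ that misses $K\setminus Z$. Let $Y_\beta$ consist of the at most $j$ head variables of this atom.
2. $\alpha\cup\beta$ is bad for a component $K'$ of $K\setminus Z$ that meets $P$. Then $X_{K'}\subseteq Z$, and we let $Y_\beta=X_{K'}$.
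3. $\alpha\cup\beta$ is bad for a component $K'$ of $K\setminus Z$ that misses $P$. Let $V_{i+1}$ be the component of $K\setminus K'$ containing $P$. It is adjacent to $K'$ because $K$ is connected. Hence $K'$ has level $i+1$, and induction gives a witness $Y_\beta$ for it.

In each case $|Y_\beta|\le\kappa_{i+1}$. Then $Y=\bigcup_\beta Y_\beta$ has size at most $d^L\kappa_{i+1}=\kappa_i$. A solution of $\varphi_K$ agreeing with $\alpha$ on $Y\cup\partial K$ would contradict the choice of $Y_\beta$, where $\beta$ is its restriction to $Z\cap K$. So $Y$ is a witness, and the induction is complete.

Finally, suppose that $e$ is not covered. Then $e$ gives two values to a repeated head variable, or violates an atom without free variables, or is bad for a component $K$ of the free variables. In the first two cases at most $j$ positions suffice. In the last case $\partial K=\emptyset$, so $\kappa_0=\kappa$ positions suffice. □

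**PROOF OF THEOREM 8(1).** By Theorem 7, it is sufficient to treat bounded combs. A *pattern* of a tuple is its restriction to at most $\kappa$ positions. As in Valiant's elimination algorithm [22], the hypothesis accepts a tuple iff each of its patterns has occurred in a positive counterexample. By Lemma 9, it never accepts a tuple that is not covered. Hence every counterexample is positive and supplies a new pattern. There are at most $(nd+1)^\kappa$ patterns. □

The exponent depends on $d$. There is thus no conflict with the DNF-hardness of 1-free queries [10], where the database grows with the formula.

## 5 Prediction-Hardness of Comb Queries from a Simple Instance

Throughout this section, $B$ is a fixed database without few subpowers.

Let $F$ be the set of binary polymorphisms of $B$, regarded as a subset of $D^{D^2}$, and let $k=|F|$. We identify the truth values $0$ and $1$ with the projections $0(x,y)=x$ and $1(x,y)=y$. They are distinct because $|D|\ge2$. Every polymorphism acts on $F$ by composition, and on tuples over $F$ coordinatewise.

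For a nonempty Boolean relation $S$, define

$$\langle S\rangle=\{t(g^1,\dots,g^r)\mid r\ge1,\ t\text{ is an $r$-ary polymorphism},\ g^1,\dots,g^r\in S\}.$$

Arguments of a polymorphism can be permuted, identified and added. So we may always take $g^1,\dots,g^r$ to be one fixed enumeration of $S$. The tables of the $r$-ary polymorphisms are defined by a conjunction of atoms, and each $D$-coordinate of $t(g^1,\dots,g^r)$ is an entry of the table of $t$. Hence $\langle S\rangle$ is definable over $B$ (*cf.* [16]).

Let $T=\{(b,g,g')\in\{0,1\}^3\mid b=1\text{ or }g=g'\}$. Let $\approx$ be the equivalence relation on $F$ generated by the pairs $(c,c')$ with $(0,c,c')\in\langle T\rangle$.

**Lemma 10** $0\not\approx1$.

**PROOF.** Enumerate $T$ as $000,011,100,101,110,111$. If $(0,c,c')\in\langle T\rangle$, then some polymorphism $t$ satisfies

$$t(x,x,y,y,y,y)=x,\quad t(x,y,x,x,y,y)=c(x,y),\quad t(x,y,x,y,x,y)=c'(x,y).$$

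Put $m(x,y,z,u)=t(x,u,y,y,z,z)$ and $m'(x,y,z,u)=t(x,u,y,z,y,z)$. Both take the value $x$ at $(x,y,y,x)$, and they agree at $(x,y,y,u)$. Also $m(x,x,u,u)=c(x,u)$ and $m'(x,x,u,u)=c'(x,u)$.

The generating pairs form a symmetric relation. So if $0\approx1$, then a chain of them leads from $0$ to $1$. List the operations $m,m'$ along this chain, between the first and the last projection. These are Day polymorphisms, which contradicts Theorem 5. □

An *instruction* is a triple $(i,\sigma_0,\sigma_1)$, where $i\in[n]$ and $\sigma_0,\sigma_1$ are permutations of $[5]$. On $a\in\{0,1\}^n$ it applies $\sigma_{a_i}$. A *program* $P$ is a sequence of instructions, and $P(a)$ is the permutation obtained by applying them in order. We write $P^{-1}$ for the reversed program with inverted permutations. A program is *trivial* if $P(a)$ is the identity for all $a$.

Fix a 5-cycle. By Barrington's theorem [4], every Boolean formula $f$ has a program $P_f$, of length polynomial in its size, such that $P_f(a)$ is the identity if $f(a)=1$ and is this cycle otherwise.

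A permutation $\sigma$ acts on $g\in\{0,1\}^5$ by $(\sigma g)_{\sigma(p)}=g_p$. Construct the following definable relations:

$$\Omega=\langle\{0,1\}^{k+5}\rangle,\qquad M_{\sigma_0\sigma_1}=\langle\{(b,g,\sigma_bg)\mid b\in\{0,1\},\ g\in\{0,1\}^5\}\rangle.$$

They allow us to run a program on an arbitrary $x\in F^n$. The set of *states* is

$$\Gamma_x=\{c\in F^5\mid (x_{i_1},\dots,x_{i_k},c)\in\Omega\text{ for all }i_1,\dots,i_k\in[n]\}.$$

With an instruction $(i,\sigma_0,\sigma_1)$ we associate the relation $\{(c,c')\in\Gamma_x^2\mid(x_i,c,c')\in M_{\sigma_0\sigma_1}\}$. Let $\rho_x(P)$ be the composition of these relations along $P$. For the empty program it is the identity relation $\mathrm{id}$ on $\Gamma_x$.

For non-Boolean $x$, the relation $\rho_x(P)$ may depend on the text of $P$, and not only on the function that $P$ computes. The next lemma removes this dependence. Let

$$A_x=\{a\in\{0,1\}^n\mid a_i=a_{i'}\text{ whenever }x_i=x_{i'}\}.$$

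Note that $|A_x|\le2^k$. Put $\lambda=120^{2^k}\,2^{k^{10}}$, and let $E$ be the concatenation of all trivial programs of length less than $\lambda$. Since $\lambda$ is a constant, $E$ can be constructed in time polynomial in $n$.

**Lemma 11** *The following statements hold for every $x\in F^n$.*

1. *For each program $P$ there is a program $Q$ of length less than $\lambda$ that agrees with $P$ on $A_x$ and satisfies $\rho_x(Q)=\rho_x(P)$.*
2. *If $P$ is the identity on $A_x$, then $\mathrm{id}\subseteq\rho_x(P)\subseteq\rho_x(E)$.*
3. *If $P$ and $Q$ agree on $A_x$, then $\rho_x(EP)=\rho_x(EQ)$.*

**PROOF.** (1) Call $(P|_{A_x},\rho_x(P))$ the *type* of $P$. There are at most $\lambda$ types, and the type of a concatenation is determined by the types of its parts. A program of length at least $\lambda$ has two prefixes of the same type. Deleting the instructions between them preserves its type.

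(2) Let $\nu(i)$ be the least index with $x_{\nu(i)}=x_i$. The map $\nu$ takes at most $k$ values.

First we show that $\mathrm{id}\subseteq\rho_x(U)$ for every trivial $U$. Let $c\in\Gamma_x$. Apply the definition of $\Gamma_x$ to a $k$-tuple listing all values of $\nu$, and then copy coordinate $\nu(i)$ to each coordinate $i$. This gives a polymorphism $t$ and Boolean tuples $(a^h,g^h)\in\{0,1\}^n\times\{0,1\}^5$ such that

$$(x,c)=t\big((a^1,g^1),\dots,(a^r,g^r)\big).$$

Run $U$ on $a^h$ starting from $g^h$, and let $g^h_\tau$ be the result after $\tau$ instructions. Put $c_\tau=t(g^1_\tau,\dots,g^r_\tau)$. Since $(x,c_\tau)$ is the image of Boolean tuples under $t$, we have $c_\tau\in\Gamma_x$. By the definition of $M_{\sigma_0\sigma_1}$, the $\tau$-th instruction relates $c_{\tau-1}$ to $c_\tau$. Since $U$ is trivial, the sequence begins and ends with $c$.

Now let $P$ be the identity on $A_x$. Take $Q$ from (1), and replace each index $i$ in it by $\nu(i)$. The resulting program $U$ satisfies $\rho_x(U)=\rho_x(P)$. It is trivial, because $(a_{\nu(1)},\dots,a_{\nu(n)})\in A_x$ for every $a$. Hence $U$ is one of the factors of $E$. All of these factors have reflexive relations, so $\mathrm{id}\subseteq\rho_x(U)\subseteq\rho_x(E)$.

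(3) Both $Q^{-1}Q$ and $EPQ^{-1}$ are the identity on $A_x$. By (2),

$$\rho_x(EP)\subseteq\rho_x(EPQ^{-1}Q)\subseteq\rho_x(EQ).$$

The other inclusion is symmetric. □

For a Boolean formula $f$ on $n$ variables, let

$$W_f=\{(x,c,c')\in F^{n+10}\mid(c,c')\in\rho_x(EP_f)\},$$

and let $g^*=(1,0,0,0,0)$.

**Lemma 12** *The following statements hold.*

1. *For $a\in\{0,1\}^n$, we have $(a,g^*,g^*)\in W_f$ iff $f(a)=1$.*
2. *Membership in $W_f$ can be decided in time polynomial in $n$ with at most $2^k$ membership queries to $f$.*

**PROOF.** (1) If $f(a)=1$, then the Boolean run of $EP_f$ leads from $g^*$ to $g^*$.

For the converse, we claim that $(b,c,c')\in M_{\sigma_0\sigma_1}$ with $b\in\{0,1\}$ implies $c_p\approx c'_{\sigma_b(p)}$ for each $p\in[5]$. Write $(b,c,c')$ as the image of tuples $(b^h,g^h,\sigma_{b^h}g^h)$ under a polymorphism $t$. Each triple

$$\big(b^h\oplus b,\ g^h_p,\ (\sigma_{b^h}g^h)_{\sigma_b(p)}\big)$$

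belongs to $T$. Their first coordinates are mapped by $t$ to $0$. This is immediate for $b=0$. For $b=1$, complementing every $b^h$ exchanges the two arguments of the resulting operation, and so turns $1$ into $0$. Hence $(0,c_p,c'_{\sigma_b(p)})\in\langle T\rangle$, as claimed.

Suppose that $(a,g^*,g^*)\in W_f$ and $f(a)=0$. Then $\sigma=(EP_f)(a)$ is a 5-cycle. Applying the claim along the run gives $1=g^*_1\approx g^*_{\sigma(1)}=0$, which contradicts Lemma 10.

(2) Given $(x,c,c')$, query $f$ on $A_x$. The answers determine $P_f$ on $A_x$. Search for a program $Q$ of length less than $\lambda$ with the same values on $A_x$. One exists by Lemma 11(1). By Lemma 11(3), it remains to compute $\rho_x(EQ)$, which is a composition of polynomially many relations of constant size. □

**Theorem 13** *Every database $B$ without few subpowers has a view $B^*$, which is a 2-database, with the following property. If comb queries over $B^*$ are predictable with membership queries, then so are Boolean formulas.*

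**PROOF.** The domain of $B^*$ is $\Omega$. We write its elements as $v=(y,c)$ with $y\in F^k$ and $c\in F^5$, and number their components from $1$ to $k+5$. For $z\in F$, the tuple $\hat z=(z,\dots,z)$ belongs to $\Omega$. The relations of $B^*$, between $v=(y,c)$ and $v'=(y',c')$, are as follows:

$$\begin{aligned}
eq&:\ v=v', & step_{\sigma_0\sigma_1}&:\ (y_1,c,c')\in M_{\sigma_0\sigma_1},\\
keep&:\ c=c', & read_p&:\ v'=\widehat{v_p}\quad(1\le p\le k+5).
\end{aligned}$$

Let $f$ have $n$ variables and size at most $s$.

First, we express $W_f$ by a path. For each $\tau$ with $0\le\tau\le|EP_f|$ and each $\bar\imath=(i_1,\dots,i_k)\in[n]^k$, introduce a variable $v_{\tau,\bar\imath}$. Arrange these variables in a row by increasing $\tau$. For $\tau<|EP_f|$, let the last variable with index $\tau$ have as $i_1$ the index of instruction $\tau+1$. Join neighbors with the same $\tau$ by $keep$, and the other neighbors by the $step$ relation of the corresponding instruction.

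A *reading* of position $i\in[n+10]$ is a requirement that a specified component of a specified variable equal $z_i$. Give each $v_{\tau,\bar\imath}$ the $k$ readings that make its $y$-part $(z_{i_1},\dots,z_{i_k})$. Give the first variable of the row five more readings, making its $c$-part $(z_{n+1},\dots,z_{n+5})$. Do the same for the last variable with $(z_{n+6},\dots,z_{n+10})$. Then $z\in W_f$ iff the atoms and the readings can be satisfied together. By repeating readings, we may assume that each position has exactly $m$ of them, where $m$ is a fixed polynomial in $n$ and $s$.

Next, we turn the path into a comb query. Let $\ell$ be a parameter. For each position $i$, introduce a *group* of $m\ell$ head variables, and list the groups in the head in a fixed order. Let $\pi$ divide each group into $m$ *blocks* of size $\ell$, one for each reading of $i$.

Replace each variable of the path by a path of copies joined by $eq$, with $\ell$ copies for each of its readings. Attach its two former neighbors to the two ends. For a reading of component $p$, match its $\ell$ copies to the head variables of its block by $read_p$ atoms. The result is a comb query $C_{f,\pi}$ of arity $(n+10)m\ell$.

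Call a tuple *uniform* if it is constant on each group. The construction has two properties.

- (a) A uniform tuple is covered iff its values on the groups are $\hat z_1,\dots,\hat z_{n+10}$ for some $z\in W_f$. This does not depend on $\pi$.
- (b) Every covered tuple is constant on each block.

Choose $\pi$ uniformly at random, and fix a tuple $e$ that is not uniform. In some group, the positions carrying one particular value form a nonempty proper subset. If $e$ is constant on each block, then this subset is a union of $b$ blocks, where $0<b<m$ is determined by its size. Hence, by (b),

$$\Pr_\pi[e\text{ is covered}]\le\binom mb\Big/\binom{m\ell}{b\ell}\le\binom mb^{1-\ell}\le2^{1-\ell}.$$

Here we have used $\binom{m\ell}{b\ell}\ge\binom mb^\ell$.

Finally, let $\mathcal A$ be a predictor with membership queries for comb queries over $B^*$. Let $R$ be its time bound for the queries $C_{f,\pi}$ with accuracy $\varepsilon/2$. Since $R$ is polynomial in $n,s,\ell,1/\varepsilon$, we can choose a polynomially bounded $\ell$ with $R\,2^{1-\ell}\le\varepsilon/2$.

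To predict $f$, run $\mathcal A$ for at most $R$ steps as follows. Translate each example $a$, and also the fresh point, into the uniform tuple for $(a,g^*,g^*)$. By Lemma 12(1) and (a), this preserves labels. Answer uniform membership queries by Lemma 12(2) and (a). Answer all other membership queries by "no". Output the guess of $\mathcal A$.

This simulation takes polynomial time and does not use $\pi$. Fix a run of it, and then choose $\pi$ at random. By the union bound, all the answers are correct for $C_{f,\pi}$ except with probability $\varepsilon/2$. In that case the run coincides with the true run of $\mathcal A$ on $C_{f,\pi}$ with the same examples and random bits. For each $\pi$, the true run errs with probability at most $\varepsilon/2$. Hence the simulation errs with probability at most $\varepsilon$. □

It remains to fit comb queries into $\mathcal H$.

**Lemma 14** *Let $C$ be a query with distinct head variables over a finite signature $\Sigma$. Let $H$ be a shape of rank at most $j$ with the same head and free variables, such that the variables of each atom of $C$ lie in a hyperedge. Let $\Sigma^j$ be the finite signature with a predicate for each conjunction, possibly empty, of $\Sigma$-atoms on at most $j$ variables. When these predicates are interpreted by their conjunctions, $C$ is equivalent to a query of shape $H$ over $\Sigma^j$, of size polynomial in the number of variables.*

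**PROOF.** Assign each atom to a hyperedge containing its variables. For each hyperedge, write one atom expressing the conjunction assigned to it. A shape of rank at most $j$ on $N$ vertices has $O(N^j)$ hyperedges. □

**PROOF OF THEOREM 8(2).** Take $B\in\mathsf B$ without few subpowers. Let $B^{**}$ be obtained from $B^*$ by interpreting the predicates of Lemma 14. It is a $j$-database and a view of $B$, so $B^{**}\in\mathsf B$.

For each $N$, some member of $\mathcal H$ has a comb of length $N$. Contract each $V_i$ to one vertex and delete all vertices outside the comb. The resulting shape belongs to $\mathcal H$ and has exactly $2N$ vertices. By Lemma 14, every comb query of arity $N$ over $B^*$ has the same simple instance as a polynomial-size query in $\mathsf{CQ}(\mathcal H)$ over $B^{**}$. The statement now follows from Theorems 6 and 13. □

We have used the cryptographic assumptions only through the conclusion of Theorem 6. No weaker assumption would suffice, because a comb query over a fixed database is computed by a Boolean formula of polynomial size, by balanced composition of its relations.

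The shape of a comb query is a tree with binary edges. So it is Berge-acyclic, and therefore $\gamma$-, $\beta$- and $\alpha$-acyclic [14]. It also has depth 1 in the sense of [18], when the atoms containing head variables are written first. Theorem 13 thus answers both of Hirata's questions, and strengthens his Theorem 13 and Corollary 14 from DNF-hardness to cryptographic hardness.

**Corollary 15** *Under the cryptographic assumptions, there is a 2-database over which Berge-acyclic conjunctive queries of depth 1, with distinct head variables, are not predictable with membership queries from a simple instance. In particular, they are not polynomial-time learnable from membership and equivalence queries.*

## 6 Bounded Width and Efficient Learnability

In this section, we consider a single database without adding views to it.

**Corollary 16** *Let $B$ be a database that contains the equality relation and does not have few subpowers. Then there is a $w$ such that, under the cryptographic assumptions, the queries of pathwidth at most $w$ over $B$ are not predictable with membership queries.*

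**PROOF.** In a comb query over $B^*$, replace each variable by a tuple of variables over $D$, and each atom by a fixed definition over $B$ with new free variables. The size grows by a constant factor. The pathwidth is bounded in terms of $B$, since each bag needs to contain only the variables of one definition.

The new query covers exactly the encodings of the old covered tuples. A membership query that encodes no tuple over $\Omega$ is answered by "no". Hence a predictor for the new queries gives one for comb queries over $B^*$, and Theorem 13 applies. □

The next theorem shows that $w$ cannot be chosen independently of $B$. It also shows that closure under views cannot be omitted from Theorem 8.

**Theorem 17** *For each $w$, there is a 3-database $B_w$ that contains the equality relation and does not have few subpowers, over which the queries of treewidth at most $w$ are polynomial-time learnable from equivalence queries.*

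**PROOF.** Linear equations do not have bounded treewidth duality (Feder and Vardi [15]). That is, there is an unsatisfiable system $\mathcal S$ of equations $y_p+y_q+y_r=b$ over $\mathbb Z_2$ such that every system of treewidth at most $w$ with a homomorphism to $\mathcal S$ is satisfiable.

Let $V$ index the variables of $\mathcal S$. For $u\in\mathbb Z_2^3$, put $\chi(u)=u_3+(1+u_1)(1+u_2)$. Then $\chi(u)=0$ iff $u_3$ is the NOR of $u_1$ and $u_2$.

The domain of $B_w$ is $V\times\mathbb Z_2^3\times\mathbb Z_2$. We call $p$ the *sort* of $(p,u,y)$. Besides equality, $B_w$ has a relation $R_\eta$ for each equation $\eta:\ y_p+y_q+y_r=b$ of $\mathcal S$, and a relation $S_{ii'}$ for each $i,i'\in[3]$:

$$\begin{aligned}
R_\eta&=\{((p,u,y),(q,u,y'),(r,u,y''))\mid y+y'+y''=b\,\chi(u)\},\\
S_{ii'}&=\{((p,u,y),(p',u',y'))\mid u_i=u'_{i'}\}.
\end{aligned}$$

Take a copy of $\mathcal S$ made of $R$-atoms, and tie all its $u$-parts to that of one head variable by $S$-atoms. This query defines the condition $\chi(u)=0$. With further $S$-atoms we obtain NOR gates on the bits $u_1$, and hence the graphs of all Boolean functions. There are thus at least $2^{2^n}$ definable relations of arity $n+1$, so $B_w$ does not have few subpowers.

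Now let $C$ have treewidth at most $w$. Encode the elements of the domain by their bits, with sorts written in binary. We claim that the covered tuples are defined by equations of degree at most 2 over $\mathbb Z_2$.

We may assume that some tuple is covered. Eliminate the equality atoms by identifying variables. This does not increase the treewidth, and a repeated head variable contributes linear equations. Every variable in an $R$-atom has a prescribed sort, which is again a linear condition. The sorts define a homomorphism from the $R$-atoms to $\mathcal S$.

Consider a connected component of the $R$-atoms. All its variables have the same $u$-part. If it contains no head variable, then its equations are solvable for every $u$: by zeros if $\chi(u)=0$, and by the choice of $\mathcal S$ if $\chi(u)=1$. If it contains a head variable, then $u$ is part of the tuple. Eliminating its free $y$-bits leaves equations that are linear in the head $y$-bits and in $\chi(u)$. All remaining conditions are equalities between $u$-bits, and eliminating the free ones leaves equalities between head bits. This proves the claim.

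Map each tuple to the vector of all monomials of degree at most 2 in its bits. The hypothesis accepts a tuple iff its vector lies in the span of the vectors of the positive counterexamples. By the claim, it accepts only covered tuples. Each counterexample increases the dimension of the span, so $O(n^2)$ equivalence queries suffice. □

## 7 Predictability from an Extended Instance

In an *extended instance* [18], an example is a tuple together with a *description*, which is a finite set of ground atoms added to the database. We let queries and descriptions range over a fixed finite signature, and allow time polynomial in the size of the examples. Since the domain is no longer bounded, fewer shapes are predictable. The two reductions below follow those of Cohen [10,11].

**Theorem 18** *Let $\mathcal H$ be a closed class of shapes of rank at most $j$.*

1. *Suppose that there is an $L$ such that, in every member of $\mathcal H$, each path of free vertices has fewer than $L$ vertices and each component of the free vertices is adjacent to fewer than $L$ head vertices. Then $\mathsf{CQ}(\mathcal H)$ is predictable from an extended instance, for every finite signature and every database.*
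2. *Otherwise, for some finite signature and no background facts, predicting $\mathsf{CQ}(\mathcal H)$ from an extended instance is at least as hard as predicting DNF formulas.*

**PROOF.** (1) Each component of the free variables has a depth-first search tree whose branches have fewer than $L$ vertices. The free variables of any atom lie on one branch. Nesting the existential quantifiers along this tree expresses the component by a formula of quantifier depth less than $L$ in fewer than $L$ head variables.

Over a finite signature there are finitely many such formulas, up to equivalence and renaming. Adding the atoms and equalities on head positions, we obtain $O(n^{j+L})$ polynomial-time evaluable formulas such that every target is a conjunction of some of them. Valiant's algorithm for monomials [22] applies.

(2) Let $f$ be a DNF formula with terms $T_1,\dots,T_t$ on $n$ variables.

Suppose that components are adjacent to arbitrarily many head vertices. Take a head variable $x_{i,l}$ for each $i\in[t]$ and each literal $l$, and one free variable $y$. The query has the atoms $ne(y,x_{i,l})$ for $l\in T_i$. A truth assignment is mapped to the tuple with $x_{i,l}=0$ if $l$ is true and $x_{i,l}=i$ otherwise. Its description is $\{ne(i,b)\mid i\in[t],\ 0\le b\le t,\ b\ne i\}$. Then $y=i$ satisfies the query iff $T_i$ is true.

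Suppose instead that there are arbitrarily long paths of free vertices. Write $f$ as a word of length $tn$ over $\{+,-,*\}$, recording for each term whether each variable is positive, negative or absent. For each truth assignment, an automaton with $O(n)$ states accepts the words whose formula it satisfies. It stores the position in the current term, whether this term is still true, and whether an earlier term was true. Let the description list this automaton. Let the query be a path that spells the word of $f$ from the initial state to an accepting state.

In either case, closedness gives a shape in $\mathcal H$ on exactly the variables of the query, to which Lemma 14 applies. Listing the new predicates in the description takes polynomial space. Both constructions are therefore prediction-preserving reductions [21]. □

DNF formulas are not predictable under the local pseudorandom generator assumption of Daniely and Vardi [12]. Under that assumption, Theorem 18 is also a dichotomy. It concerns prediction without membership queries; with them, queries of fixed arity over a fixed signature are pac-learnable [8].

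## 8 Conclusion

In this paper, we have classified the predictability of conjunctive queries for all closed classes of shapes of bounded rank and all classes of databases closed under views. From a simple instance, there are exactly two sources of efficient learning: the absence of long combs, and few subpowers. Membership queries add no further case. From an extended instance, the obstructions are long paths of free variables and components with many head neighbors.

This explains the gap between efficient subsumption and efficient learning observed in [18]. Evaluation and subsumption are governed by treewidth, whereas the obstruction to prediction is itself a tree.

We have not classified the individual databases over which a given class, such as the acyclic queries, is predictable when views are not allowed. Theorem 17 shows that few subpowers is not the criterion for that problem.
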